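\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Hidden Convexity in the Maximization of the Structured Real Stability Radius by Dynamic Feedback}
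\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the control system $x'=(A+B\Delta C)x+B_2u$, $y=C_2x$, where $\Delta$ is an unknown real $m\times p$ matrix measured in the spectral norm. The task is to find a dynamic controller, of unrestricted order, that maximizes the structured real stability radius of the closed loop. For complex $\Delta$ this is $\Hinf$ control. For real $\Delta$, a convex formulation is known when $\min\{m,p\}=1$. We prove that the real problem has a convex structure for all $m$ and $p$. The open unit ball of the real structured singular value is geodesically convex with respect to an explicit differential equation, and it carries a smooth barrier that is strongly convex along the geodesics. Moreover, a geodesic between two closed loops of a plant consists of closed loops of the same plant, or uniform limits of such. Consequently, the controllers whose radius exceeds a given level form a path-connected set, and every stationary point of the barrier problem is a global minimizer. We obtain an algorithm that solves one convex $\Hinf$ approximation problem per iteration and, for a sufficiently large barrier bound, exceeds any prescribed level below the optimal radius. Its iteration bound depends on $m$, $p$, the barrier parameters and the desired improvement factor, but not on the state dimension.
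\end{abstract}

\section{Introduction}
Let $A\in\R^{n\times n}$ be Hurwitz stable, and let $B\in\R^{n\times m}$, $C\in\R^{p\times n}$. The \textit{structured real stability radius} $r_\R(A;B,C)$ is the smallest spectral norm of a real $\Delta$ for which
\[
x'=(A+B\Delta C)x
\]
is not asymptotically stable. For $M\in\C^{p\times m}$, let $\mu(M)$ be the reciprocal of the smallest spectral norm of a real $\Delta$ with $\det(I-\Delta M)=0$, and let $\mu(M)=0$ if there is no such $\Delta$. Then $r_\R(A;B,C)^{-1}=\sup_\omega\mu(C(\ri\omega I-A)^{-1}B)$, and Qiu \textit{et al.} \cite{Qiu} showed that
\begin{equation}\label{eq:qiu}
\mu(M)=\inf_{\tau\in(0,1]}\sigma_2\left(\begin{bmatrix}\Real M&-\tau\Imag M\\ \tau^{-1}\Imag M&\Real M\end{bmatrix}\right),
\end{equation}
where $\sigma_j$ denotes the $j$th largest singular value.

This formula settles the analysis of a given system. Our subject is the corresponding design problem. Consider a plant with real coefficients,
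\begin{equation}\label{eq:plant}
x'=Ax+Bw+B_2u,\quad z=Cx+D_{11}w+D_{12}u,\quad y=C_2x+D_{21}w,
\end{equation}
subject to the perturbation $w=\Delta z$. Now $A$ may be unstable. We assume only that $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable. Let $\RH$ denote the real, rational, proper and stable matrix functions of the appropriate size. The internally stabilizing proper rational controllers from $y$ to $u$ are parameterized by the Youla parameter $Q\in\RH$. The closed-loop transfer function from $w$ to $z$ is
\[
T_Q=T_1+T_2QT_3
\]
with fixed $T_1,T_2,T_3\in\RH$; see \cite[Chapter 12]{ZDG}. Writing $\overline\R:=\R\cup\{\infty\}$, we set
\begin{equation}\label{eq:problem}
r(Q):=\Big\{\sup_{\omega\in\overline\R}\mu\big(T_Q(\ri\omega)\big)\Big\}^{-1},
\qquad
r_*:=\sup_{Q\in\RH}r(Q)\in(0,\infty].
\end{equation}
The number $r(Q)$ is the smallest norm of a real $\Delta$ that makes the loop unstable or ill-posed. If the matrices $D_{ij}$ vanish, it is the radius $r_\R$ of the closed-loop triple.

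Although $T_Q$ is affine in $Q$, problem \eqref{eq:problem} is difficult because $\mu$ is neither continuous nor quasiconvex. For example, $\mu$ vanishes at $\diag(4\ri,0)$ and at $\diag(0,4\ri)$, but equals $2$ at their mean. In particular, the unit ball
\[
\Omega:=\{M\in\C^{p\times m}:\ \mu(M)<1\}
\]
is not convex.

\subsection{Literature Review}
A level-set method for $r_\R$ based on \eqref{eq:qiu} is due to Sreedhar, Van Dooren and Tits \cite{SVT}. For $n\gg m,p$, Aliyev \cite{Aliyev} proposed an interpolatory subspace method and proved local quadratic convergence under smoothness and nondegeneracy assumptions. That work, which is our starting point, adapts techniques for computing \cite{ABMSV} and for minimizing \cite{ABMV} the $\Hinf$ norm. It treats the computation of the real radius, but not its optimization.

For complex perturbations, the design problem is solved by Riccati equations \cite{ZDG}. The connectivity of the set of full-order controllers that meet an $\Hinf$ bound is studied in \cite{HZ}. For real perturbations with $m=p=1$, problem \eqref{eq:problem} contains the gain margin problem, which Khargonekar and Tannenbaum \cite{KT} solve by conformal mapping. The closest earlier result is that of Rantzer and Megretski \cite{RM}. They introduce a scalar multiplier that makes the problem convex whenever the characteristic polynomial is affine in the uncertain parameters. This covers $\min\{m,p\}=1$. For larger blocks, $\det(I-\Delta T_Q)$ is no longer affine in $\Delta$. General real uncertainty is usually treated by alternating schemes such as the $D,G$--$K$ iteration \cite{Young}, which work with an upper bound and need not find its global optimum. We are not aware of an earlier convexity result for \eqref{eq:problem} with a general plant and $\min\{m,p\}\ge2$.

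In this work we replace straight lines by the solutions of
\begin{equation}\label{eq:geo}
M''=-2M'\,\Gamma(M)\,M',\qquad \Gamma(M):=(I-M^TM)^{-1}M^T,
\end{equation}
which we call \textit{geodesics}. Primes denote derivatives with respect to a real parameter $t$. The transpose is taken without conjugation, so the equation is holomorphic in $M$ and $M'$. We prove the following for all $m,p\geq1$.
\begin{enumerate}
\item Any two points of $\Omega$ are joined by exactly one geodesic in $\Omega$. It depends holomorphically on the endpoints, and a smooth barrier function is strongly convex along it (Theorem~\ref{thm:main}).
\item Applied pointwise to transfer functions, geodesics preserve the form $T_1+T_2QT_3$, with $Q$ in the uniform closure of $\RH$. Hence the set $\{Q\in\RH: r(Q)>\gamma\}$ is path-connected for every $\gamma<r_*$, and the barrier problem at that level has no nonglobal stationary points (Theorem~\ref{thm:design}).
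\item A sequence of convex problems produces controllers whose radii tend to $r_*$. The iteration bound depends on the barrier value of a comparison controller, but not on $n$ (Theorem~\ref{thm:conv}).
\end{enumerate}
These results concern a single full real block and controllers of unrestricted order.

The geometry has several precedents. Except for $m=p=1$, Lemma~\ref{lem:normal} identifies $\Omega$ with the crown domain that Akhiezer and Gindikin \cite{AG} attach to the symmetric space of the group $O(m,p)$. The center used in that lemma is in the spirit of the barycenter of Douady and Earle \cite{DE}. Our Hessian computation parallels the study of invariant plurisubharmonic functions on crown domains by Burns, Halverscheid and Hind \cite{BHH}. On the smaller set $\|M\|_2<1$, the geodesics correspond to geometric means of matrices with positive definite real part, for which see \cite{Drury}. The proofs below do not rely on these works.

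Section~\ref{sec:frame} constructs the barrier and states the algorithm. Section~\ref{sec:convex} proves the convexity theorem, and Section~\ref{sec:global} derives its consequences for controller design.

\section{Barrier Framework for $r_*$}\label{sec:frame}
Appending zero rows to $M$ does not change $\mu(M)$. We therefore construct the barrier for $p>m$. If $p\le m$, it is evaluated after padding $M$ to $m+1$ rows.

By definition, $M\in\Omega$ if and only if $\det(I-\Delta M)\ne0$ for all real $\Delta$ with $\|\Delta\|_2\le1$. Hence $\Omega$ is open, star-shaped about $0$, and closed under complex conjugation. Its real points form the ball $\cB:=\{Z\in\R^{p\times m}:\|Z\|_2<1\}$. We use the notations
\[
J:=\begin{bmatrix}I_m&0\\0&-I_p\end{bmatrix},\qquad
F_M:=\begin{bmatrix}I_m\\M\end{bmatrix},\qquad
\wh X:=\begin{bmatrix}0&X^T\\X&0\end{bmatrix}\quad(X\in\C^{p\times m}).
\]
A real or complex matrix $g$ is called \textit{$J$-orthogonal} if $g^TJg=J$. The real ones form the group $G=O(m,p)$. Partitioning $g$ like $J$, we put
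\[
g\cdot M:=(g_{21}+g_{22}M)(g_{11}+g_{12}M)^{-1}
\]
whenever the inverse exists. The column spaces then satisfy $\Col F_{g\cdot M}=g\Col F_M$.

The group $G$ acts on $\Omega$. Indeed, the real $p$-dimensional subspaces on which $x^TJx\le0$ are exactly the spaces $\{(\Delta y,y):y\in\R^p\}$ with $\|\Delta\|_2\le1$. We have $M\in\Omega$ if and only if $\Col F_M$ meets the complexification of each of them only in $0$. This property passes to $g\Col F_M$, and the choice $\Delta=0$ shows that $g\cdot M$ is defined.

The stabilizer of $0$ in $G$ consists of the block diagonal orthogonal matrices. For $Z\in\cB$, the symmetric matrix $g_Z:=\exp(\artanh\wh Z)$ belongs to $G$ and satisfies
\begin{equation}\label{eq:gZ}
g_Z\cdot0=Z,\qquad g_Z^2=(I+\wh Z)(I-\wh Z)^{-1},\qquad g_{g\cdot Z}^2=g\,g_Z^2\,g^T\quad(g\in G).
\end{equation}
The last identity holds because $g_{g\cdot Z}^{-1}\,g\,g_Z$ fixes $0$.

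The next lemma gives smooth coordinates on all of $\Omega$, including the points at which $\mu$ is discontinuous. For $m=1$ we set $\sigma_2(Y):=0$.

\begin{lemma}[Normal Form]\label{lem:normal}
The map $(Z,Y)\mapsto g_Z\cdot(\ri Y)$ is a diffeomorphism from
\[
\cB\times\{Y\in\R^{p\times m}:\ \sigma_1(Y)\sigma_2(Y)<1\}
\]
onto $\Omega$. Denote its inverse by $M\mapsto(Z(M),Y(M))$. For $g\in G$ we have $Z(g\cdot M)=g\cdot Z(M)$, and $Y(g\cdot M)$ has the same singular values as $Y(M)$.
\end{lemma}

\begin{proof}
We first show, for real $Y$, that $\ri Y\in\Omega$ if and only if $\sigma_1\sigma_2<1$, where $\sigma_j=\sigma_j(Y)$. We may take $Y$ diagonal with entries $\sigma_j$. Let $E_{jl}$ denote the matrix units. If $\sigma_1\sigma_2\ge1$, the contraction $\Delta=(\sigma_1\sigma_2)^{-1/2}(E_{12}-E_{21})$ makes $I-\ri\Delta Y$ singular. Conversely, if a real contraction $\Delta$ does so, the real matrix $\Delta Y$ has both eigenvalues $\pm\ri$. Weyl's inequality then gives $1\le\sigma_1(\Delta Y)\sigma_2(\Delta Y)\le\sigma_1\sigma_2$.

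For $M\in\Omega$ and $Z\in\cB$, define
\[
h(Z,M):=\log|\det(I-Z^TM)|-\tfrac12\log\det(I-Z^TZ).
\]
For fixed $M$, the first term is bounded on the closure of $\cB$. Thus $h(\cdot,M)$ tends to $+\infty$ at the boundary of $\cB$. From $I-Z^TM=F_Z^TJF_M$ we obtain
\begin{equation}\label{eq:hinv}
h(g\cdot Z,g\cdot M)=h(Z,M)-\log|\det(g_{11}+g_{12}M)|\qquad(g\in G).
\end{equation}
The gradient of $h(\cdot,M)$ at $0$ is $-\Real M$. By \eqref{eq:hinv}, $Z$ is therefore a critical point if and only if $g_Z^{-1}\cdot M$ is purely imaginary.

If $\ri Y\in\Omega$ with $Y$ diagonal as above, the second derivative of $h(\cdot,\ri Y)$ at $0$ in the direction $X$ is
\[
\|X\|_F^2+\sum_{j,l\le m}\sigma_j\sigma_lX_{jl}X_{lj}\ \ge\ (1-\sigma_1\sigma_2)\|X\|_F^2 .
\]
Hence every critical point of $h(\cdot,M)$ is a nondegenerate local minimizer. The sublevel sets are compact, so the basins of attraction of these minimizers under the gradient flow partition $\cB$ into open sets. As $\cB$ is connected, there is exactly one critical point $Z(M)$. It is smooth in $M$ by the implicit function theorem, and so is $\ri Y(M):=g_{Z(M)}^{-1}\cdot M$. The transformation rules follow from \eqref{eq:hinv} and the description of the stabilizer of $0$.
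\end{proof}

Let $\theta_j:=\arctan\sigma_j(Y(M))$ for $j=1,\dots,m$. The condition $\sigma_1\sigma_2<1$ becomes $\theta_1+\theta_2<\pi/2$. We define
\begin{align*}
\varphi(M)&:=\sum_{j<l}\big[\sec(\theta_j+\theta_l)+\sec(\theta_j-\theta_l)\big]+(p-m)\sum_j\sec\theta_j,\\
\rho(M)&:=\tfrac14\log\tr g_{Z(M)}^2,
\end{align*}
and the \textit{barrier}
\begin{equation}\label{eq:Phi}
\Phi(M):=\rho(M)+\varphi(M)^2\quad(M\in\Omega),\qquad \Phi(M):=+\infty\quad(M\notin\Omega).
\end{equation}
Here $\varphi\ge1$ is $G$-invariant, and $\rho\ge0$. The symmetric matrix $\arctan\wh{Y(M)}$ has the eigenvalues $\pm\theta_j$ and $p-m$ zeros. Up to an additive constant, $2\varphi$ is the trace of the secant of its second additive compound. Thus $\Phi$ is smooth on $\Omega$. By Lemma~\ref{lem:normal}, the sets
\[
\Omega_c:=\{M:\ \Phi(M)\le c\}
\]
are compact subsets of $\Omega$, and $M=0$ is the only minimizer of $\Phi$.

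Let $\cA$ be the space of matrix functions that are holomorphic in the open right half-plane, continuous on its closure including $\infty$, and real on the positive real axis. With the supremum norm, $\RH$ is dense in $\cA$. We define $r(Q)$ by \eqref{eq:problem} for all $Q\in\cA$, and for $\gamma>0$ we set
\[
\cF(\gamma,Q):=\max_{\omega\in\overline\R}\Phi\big(\gamma T_Q(\ri\omega)\big).
\]

\begin{lemma}\label{lem:feasible}
For $Q\in\cA$ and $\gamma>0$, we have $r(Q)>\gamma$ if and only if $\cF(\gamma,Q)<\infty$. In that case $\gamma T_Q$ maps the whole closed right half-plane, including $\infty$, into $\Omega$.
\end{lemma}

\begin{proof}
Finiteness of $\cF(\gamma,Q)$ means that the compact set $\gamma T_Q(\ri\overline\R)$ lies in $\Omega$. As $\Omega$ is open, this remains true for a slightly larger $\gamma$, so it is equivalent to $r(Q)>\gamma$. For a real contraction $\Delta$, the function $\det(I-\lambda\gamma\Delta T_Q)$ then has no zero on $\ri\overline\R$ for any $\lambda\in[0,1]$. By the argument principle it has none in the half-plane.
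\end{proof}

We write $D\Phi(M)[V]=\Real\tr(\nabla\Phi(M)^*V)$ for the real derivative. For each $c>\Phi(0)$ there is a constant $L_0=L_0(m,p,c)>0$ such that, for $L\ge L_0$ and $M\in\Omega_c$,
\begin{equation}\label{eq:model}
q(M,V):=\Phi(M)+D\Phi(M)[V]+L\|V\|_F^2\le c
\quad\Longrightarrow\quad \Phi(M+V)\le q(M,V).
\end{equation}
To see this, choose $\delta>0$ so that the closed $\delta$-neighborhood of $\Omega_c$ lies in $\Omega$. For large $L$, the inequality $q\le c$ forces $\|V\|_F\le\delta$, and $2L$ exceeds the norm of the Hessian of $\Phi$ on that neighborhood.

Algorithm~\ref{alg} alternates between two steps. It raises the level $\gamma$ until the barrier reaches $c$, and then lowers the barrier by changing the controller.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE $c>\Phi(0)$, $L\ge L_0(m,p,c)$, $Q_0\in\RH$, and $\gamma_0>0$ with $\cF(\gamma_0,Q_0)\le c$.
\ENSURE Youla parameters $Q_k\in\RH$ and nondecreasing levels $\gamma_k<r(Q_k)$.
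\FOR{$k=1,2,\dots$}
\STATE $\gamma_k\gets\min\{\gamma\ge\gamma_{k-1}:\ \cF(\gamma,Q_{k-1})=c\}$.\label{line:level}
\STATE Define $\ell_k(E):=\max_{\omega\in\overline\R}\,q\big(\gamma_kT_{Q_{k-1}}(\ri\omega),\ \gamma_k(T_2ET_3)(\ri\omega)\big)$.
\STATE Find $E_k\in\RH$ with $c-\ell_k(E_k)\ge\frac12\big(c-\inf_{E\in\RH}\ell_k(E)\big)$.\label{line:convex}
\STATE $Q_k\gets Q_{k-1}+E_k$.
\ENDFOR
\end{algorithmic}
\caption{Barrier Method for the Maximization of the Real Stability Radius}
\label{alg}
\end{algorithm}

Any $Q_0$ is admissible if $\gamma_0$ is small. The minimum in line~\ref{line:level} exists unless $T_{Q_{k-1}}=0$. In that case the radius is infinite and we stop. Since $\ell_k(0)=c$, implication \eqref{eq:model} gives
\begin{equation}\label{eq:invariant}
\cF(\gamma_k,Q_k)\le\ell_k(E_k)\le c,\qquad\text{and hence}\qquad r(Q_k)>\gamma_k.
\end{equation}

\begin{remark}
The function $\ell_k$ is convex. With $W=\gamma_kT_{Q_{k-1}}$, the inequality $\ell_k(E)\le\lambda$ means that, on the imaginary axis,
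\[
\Big\|\gamma_kT_2ET_3+\frac{\nabla\Phi(W)}{2L}\Big\|_F^2\le\frac{\lambda-\Phi(W)}{L}+\frac{\|\nabla\Phi(W)\|_F^2}{4L^2}.
\]
So line~\ref{line:convex} is a weighted $\Hinf$ approximation problem, of the kind used in the disk iteration of Helton and Merino \cite{HM}. The issue is whether such local steps can stall far below $r_*$.
\end{remark}

\section{Convexity Analysis}\label{sec:convex}
We assume $p>m$ until the end of the proof of Theorem~\ref{thm:main}. The matrix $I-M^TM=F_M^TJF_M$ is invertible for $M=\ri Y$. By Lemma~\ref{lem:normal} it is invertible on all of $\Omega$, so \eqref{eq:geo} is defined there. Whenever it is invertible, let
\[
R(M):=2F_M(I-M^TM)^{-1}F_M^TJ-I.
\]
This is the involution that equals $I$ on $\Col F_M$ and $-I$ on the orthogonal complement of $\Col F_M$ for the bilinear form $x^TJy$.

\begin{lemma}[Conservation Law]\label{lem:conserved}
Let $M(t)$ be a smooth curve along which $I-M^TM$ is invertible, and let $R=R(M(t))$. Then $M$ is a geodesic if and only if $R'R$ is constant. Moreover,
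\begin{equation}\label{eq:velocity}
M'=\tfrac12\begin{bmatrix}-M&I\end{bmatrix}(R'R)F_M .
\end{equation}
Every complex $J$-orthogonal matrix maps geodesics to geodesics, wherever its action is defined.
\end{lemma}

\begin{proof}
Put $F=F_M$ and $E=\begin{bmatrix}-M&I\end{bmatrix}$, so that $RF=F$ and $ER=-E$. Differentiation gives
\[
R'F=(I-R)F',\qquad ER'=-E'(I+R),\qquad R''F=(I-R)F''-2R'F'.
\]
It follows that $ER'F=2M'$, which is \eqref{eq:velocity}, and that
\[
ER''F=2M''+2E'(I+R)F'=2\big(M''+2M'\Gamma(M)M'\big).
\]
As $\ker E=\Col F$, equation \eqref{eq:geo} says that $R''$ leaves $\Col F$ invariant. Since $JR''$ is symmetric, this is equivalent to $R''R=RR''$. Finally, $R^2=I$ implies $2(R'R)'=R''R-RR''$. The last assertion follows from $R(g\cdot M)=gR(M)g^{-1}$.
\end{proof}

For the next lemma we need a basis adapted to the normal form. We identify $\eta\in\R^m$ with the diagonal $p\times m$ matrix that has these entries. We write $\langle X,X_1\rangle:=\tr(X^TX_1)$, without conjugation. For $K=\diag(K_1,K_2)$ with skew-symmetric blocks of sizes $m$ and $p$, let $[K,X]:=K_2X-XK_1$.

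Put $S_{jl}:=E_{jl}-E_{lj}$, and let the index $\nu$ run over the following triples $(P_\nu,K_\nu,\alpha_\nu)$:
\[
\begin{array}{c|c|c|l}
P_\nu&K_\nu&\alpha_\nu(\eta)&\\ \hline
\rule{0pt}{2.8ex}(E_{jl}\pm E_{lj})/\sqrt2&\diag(S_{jl},\pm S_{jl})/\sqrt2&\eta_j\mp\eta_l&j<l\le m\\
E_{lj}&\diag(0,S_{jl})&\eta_j&j\le m<l\le p.
\end{array}
\]
The $P_\nu$ form an orthonormal basis of the real $p\times m$ matrices with zero diagonal. The $K_\nu$ are mutually orthogonal, with $\|K_\nu\|_F^2=2$. Direct multiplication shows that
\begin{equation}\label{eq:roots}
\begin{gathered}
\wh\eta\wh P_\nu-\wh P_\nu\wh\eta=\alpha_\nu(\eta)K_\nu,\qquad
\wh\eta K_\nu-K_\nu\wh\eta=\alpha_\nu(\eta)\wh P_\nu,\\
\langle\eta,[K_\nu,X]\rangle=\alpha_\nu(\eta)\langle P_\nu,X\rangle.
\end{gathered}
\end{equation}
In this notation $\varphi(M)=f(\theta)$, where $f(\eta):=\sum_\nu\sec\alpha_\nu(\eta)$. The function $f$ is convex on the polytope on which all $|\alpha_\nu(\eta)|<\pi/2$. It is invariant under permutations and sign changes of the coordinates.

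\begin{lemma}[Strong Convexity]\label{lem:strong}
For every $c$ there is a constant $\beta=\beta(m,p,c)>0$ such that every geodesic satisfies
\[
\frac{d^2}{dt^2}\Phi(M(t))\ge\beta\|M'(t)\|_F^2\qquad\text{whenever }M(t)\in\Omega_c .
\]
\end{lemma}

\begin{proof}
We take $t=0$. By \eqref{eq:geo}, the left side is a continuous function of $M(0)$ and $M'(0)$. By density, it suffices to prove a uniform bound for those $M(0)\in\Omega_{c+1}$ that satisfy $\theta_1>\dots>\theta_m>0$. For such a point, all numbers $a_\nu:=\alpha_\nu(\theta)$ lie in $(0,\pi/2)$.

\medskip\noindent\textbf{Step 1: Local coordinates.}
The matrix $d:=\exp(\ri\wh\theta)$ is complex $J$-orthogonal, and $d\cdot0=\ri\tan\theta$. By Lemma~\ref{lem:normal} and the singular value decomposition, $M(0)=gd\cdot0$ for some $g\in G$ with $g\cdot 0=Z(M(0))$. Write $M(t)=gd\cdot U(t)$ for small $t$. By Lemma~\ref{lem:conserved}, $U$ is a geodesic with $U(0)=0$. Hence $U''(0)=0$. Decompose its velocity as
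\[
X:=U'(0)=u+\ri v,\qquad u=u_0+\sum_\nu u_\nu P_\nu,\qquad v=v_0+\sum_\nu v_\nu P_\nu,
\]
with $u,v$ real and $u_0,v_0$ diagonal.

Let $\xi$ be a real matrix with $\xi^TJ+J\xi=0$. Write $d^{-1}\xi d=\wh V+K$ with $K$ block diagonal. In the coordinate $U$ of the point $d\cdot U$, the action of $e^{s\xi}\in G$ is generated by the vector field
\begin{equation}\label{eq:field}
U\longmapsto V+[K,U]-UV^TU.
\end{equation}
For diagonal $\eta$ we have $d^{-1}\wh\eta d=\wh\eta$, and \eqref{eq:roots} gives
\begin{equation}\label{eq:conj}
\begin{aligned}
d^{-1}\wh P_\nu d&=(\cos a_\nu)\wh P_\nu-\ri(\sin a_\nu)K_\nu,\\
d^{-1}K_\nu d&=-\ri(\sin a_\nu)\wh P_\nu+(\cos a_\nu)K_\nu.
\end{aligned}
\end{equation}
In the next two steps, $D$ and $D^2$ denote real derivatives at $U=0$.

\medskip\noindent\textbf{Step 2: The second derivative of $\varphi$.}
Let $\psi(U):=\varphi(d\cdot U)$. For small complex diagonal $U$ we have $d\cdot U=\tanh(\ri\theta+\artanh U)$. The invariance of $\varphi$ then gives
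\begin{equation}\label{eq:diag}
\psi(U)=f(\theta+\Imag\artanh U)=f(\theta+\Imag U)+O(\|U\|_F^3).
\end{equation}
Moreover, $\psi$ is constant along each field \eqref{eq:field}. At $U=0$, this and \eqref{eq:conj} show that $D\psi$ vanishes on all $P_\nu$ and $\ri P_\nu$. Therefore, for every direction $X_1$,
\[
D\psi[X_1]=\Imag\langle\eta,X_1\rangle,\qquad \eta:=\nabla f(\theta).
\]
Differentiating the invariance identity once more yields $D^2\psi[V,X_1]=-D\psi\big[[K,X_1]\big]$. By \eqref{eq:roots} and \eqref{eq:conj}, we obtain $D^2\psi[u_0,X_1]=0$ and
\begin{align*}
D^2\psi[P_\nu,X_1]&=\alpha_\nu(\eta)\,(\tan a_\nu)\Real\langle P_\nu,X_1\rangle,\\
D^2\psi[\ri P_\nu,X_1]&=\alpha_\nu(\eta)\,(\cot a_\nu)\Imag\langle P_\nu,X_1\rangle.
\end{align*}
Together with \eqref{eq:diag} and the symmetry of $D^2\psi$, these identities determine the second derivative of $\varphi(M(t))$ at $t=0$:
\begin{equation}\label{eq:hess}
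\varphi''=v_0^T\nabla^2f(\theta)v_0+\sum_\nu\alpha_\nu(\eta)\big(u_\nu^2\tan a_\nu+v_\nu^2\cot a_\nu\big).
\end{equation}

The terms $\sec\eta_j$ of $f$ ensure that $\nabla^2f\succeq I$. Next, $f-\sec\alpha_\nu$ is convex and symmetric about the hyperplane $\alpha_\nu=0$. Its derivative at $\theta$ in the direction $\nabla\alpha_\nu$ is therefore nonnegative. Hence
\[
\alpha_\nu(\eta)\ge\|\nabla\alpha_\nu\|_2^2\,\sec a_\nu\tan a_\nu\ge\tan a_\nu .
\]
It follows from \eqref{eq:hess} that
\begin{equation}\label{eq:phi2}
\varphi''\ge \chi:=\|v\|_F^2+\sum_\nu u_\nu^2\tan^2a_\nu .
\end{equation}

\medskip\noindent\textbf{Step 3: The motion of the center.}
Let $\zeta(U):=Z(d\cdot U)$. If $U$ is purely imaginary, so is $d\cdot U$, and then $\zeta(U)=0$. Thus $D\zeta[\ri v]=0$ and $D^2\zeta[\ri v,\ri v]=0$.

Let $\mathcal S$ be the linear map that fixes diagonal matrices and multiplies $P_\nu$ by $\sec a_\nu$. Put $W:=\sum_\nu u_\nu(\tan a_\nu)K_\nu$. For $\xi=\wh{\mathcal Su}$, equation \eqref{eq:conj} gives $d^{-1}\xi d=\wh u-\ri W$. The equivariance of $Z$ therefore shows that the derivative of $\zeta$ at $U$, applied to $u-\ri[W,U]-Uu^TU$, equals
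\[
\mathcal Su-\zeta(U)(\mathcal Su)^T\zeta(U)=\mathcal Su+O(\|U\|_F^2).
\]
This holds for every real $u$. Its terms of order zero and one give
\[
D\zeta[X_1]=\mathcal S\Real X_1,\qquad D^2\zeta[u,X_1]=-\mathcal S[W,\Imag X_1].
\]
So the curve $z(t):=\zeta(U(t))$ satisfies, at $t=0$,
\[
z=0,\qquad z'=\mathcal Su,\qquad z''=-2\mathcal S[W,v].
\]
The eigenvalues of $\mathcal S$ lie in $[1,\varphi]$. Since $W$ is real and skew-symmetric, we also have $\|W\|_2^2\le\frac12\|W\|_F^2=\sum_\nu u_\nu^2\tan^2a_\nu$. Consequently,
\begin{equation}\label{eq:z2}
\|z'\|_F\ge\|u\|_F,\qquad \|z''\|_F\le4\varphi\|W\|_2\|v\|_F\le2\varphi\chi .
\end{equation}

\medskip\noindent\textbf{Step 4: The second derivative of $\Phi$.}
By \eqref{eq:gZ}, we have $\rho(M(t))=\frac14\log\tr(g^Tg\,g_{z(t)}^2)$, where $g_z^2=I+2\wh z+2\wh z^{\,2}+O(\|z\|_F^3)$. With $\Pi:=g^Tg/\tr(g^Tg)$, this gives
\[
\rho''=\tfrac12\tr(\Pi\wh{z''})+\tr\Big(\Pi\big(\wh{z'}-\tr(\Pi\wh{z'})I\big)^2\Big).
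\]
The spectrum of $g^Tg$ is closed under inversion, and $\tr(g^Tg)=e^{4\rho}$. Hence $\Pi\succeq e^{-8\rho}I$. Since $\wh{z'}$ has trace zero, \eqref{eq:z2} yields
\[
\rho''\ge-\varphi\chi+2e^{-8\rho}\|u\|_F^2 .
\]
By \eqref{eq:phi2}, $(\varphi^2)''\ge2\varphi\chi$. Adding the two inequalities, we find
\[
\Phi''\ge\varphi\chi+2e^{-8\rho}\|u\|_F^2\ge e^{-8(c+1)}\|X\|_F^2 .
\]
Finally, $(g,d)$ ranges over a compact set on which $gd\cdot0$ is defined. So $\|M'(0)\|_F$ is at most a constant, depending only on $m,p,c$, times $\|X\|_F$.
\end{proof}

To pass from this local property to a global one, we use the following standard result \cite[Section~15.1, in particular Theorem~15.1.9]{Rudin}.

\begin{theorem}\label{thm:proper}
A proper holomorphic map between connected open subsets of $\C^N$ is onto. All its regular values have the same finite number of preimages, and every critical value has fewer.
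\end{theorem}

We can now prove the main result.

\begin{theorem}[Geodesic Convexity]\label{thm:main}
Let $m,p\ge1$. For any $M_0,M_1\in\Omega$ there is exactly one geodesic $t\mapsto M_t$, $t\in[0,1]$, that joins them within $\Omega$. It has the following properties.
\begin{enumerate}
\item[\bf(i)] The function $t\mapsto\Phi(M_t)$ is convex, and strongly convex if $M_0\neq M_1$. If $M_0,M_1\in\Omega_c$, then $\|M_t'\|_F\le C_c$ for a constant $C_c$ that depends only on $m,p,c$.
\item[\bf(ii)] There is a smooth function $\Psi:[0,1]\times\Omega\times\Omega\to\C^{m\times p}$ with $\Psi_0=\Psi_1=0$ such that
\begin{equation}\label{eq:divisible}
M_t=M_0+t(M_1-M_0)+(M_1-M_0)\,\Psi_t(M_0,M_1)\,(M_1-M_0).
\end{equation}
It is holomorphic in $(M_0,M_1)$ and commutes with complex conjugation.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cG$ be the set of pairs $(M_0,V)$ for which the solution of \eqref{eq:geo} with $M(0)=M_0$ and $M'(0)=V$ exists and stays in $\Omega$ on $[0,1]$. This set is open. It is connected, because $V$ can be shrunk to $0$ and $\Omega$ is connected. The endpoint map
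\[
\mathcal E:\cG\to\Omega\times\Omega,\qquad \mathcal E(M_0,V):=(M_0,M(1)),
\]
is holomorphic. We show that it is biholomorphic.

Consider a geodesic in $\Omega$ with both endpoints in $\Omega_c$, and let $\phi(t):=\Phi(M(t))\ge0$. By Lemma~\ref{lem:strong}, $\phi$ is convex, so the geodesic stays in $\Omega_c$. The same lemma gives
\[
\beta\int_0^1t(1-t)\|M'\|_F^2\,dt\le\int_0^1t(1-t)\phi''\,dt=\phi(0)+\phi(1)-2\int_0^1\phi\,dt\le2c .
\]
Hence $\|M'(t)\|_F^2\le12c/\beta$ for some $t$. This bounds the conserved quantity $R'R$. By \eqref{eq:velocity}, we obtain $\|M'(t)\|_F\le C_c$ for all $t$.

These geodesics are thus bounded together with their first two derivatives. By the Arzel\`a--Ascoli theorem, every sequence of them has a subsequence that converges in $C^1$ to a geodesic in $\Omega_c$. Therefore $\mathcal E^{-1}(\Omega_c\times\Omega_c)$ is compact, and $\mathcal E$ is proper.

A geodesic from $0$ to $0$ satisfies $\Phi(M(t))\le\Phi(0)$, so it is constant. Hence $(0,0)$ has exactly one preimage. The derivative of $\mathcal E$ there is $(X,V)\mapsto(X,X+V)$, which is invertible. By Theorem~\ref{thm:proper}, $\mathcal E$ is bijective and has no critical points. This proves existence, uniqueness, holomorphic dependence on the endpoints, and (i). For the strong convexity, note that the velocity of a nonconstant geodesic never vanishes.

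For (ii), let $V:=M'(0)$. Define $U_\ell(t)$ and $U_r(t)$ by the linear equations
\[
U_\ell'=-2M'\Gamma(M)U_\ell,\quad U_\ell(0)=I_p,\qquad
U_r'=-2U_r\Gamma(M)M',\quad U_r(0)=I_m .
\]
Uniqueness for linear equations and \eqref{eq:geo} give $M'=U_\ell V=VU_r$. Put
\[
\Lambda_t:=2\int_0^t\!\!\int_0^s\big(U_r\Gamma(M)U_\ell\big)(\tau)\,d\tau\,ds .
\]
Then $\int_0^tU_r=tI-\Lambda_tV$, and hence
\begin{equation}\label{eq:MV}
M_t-M_0=tV-V\Lambda_tV.
\end{equation}
In particular, $M_1-M_0=VN_r=N_\ell V$, where $N_r:=I-\Lambda_1V$ and $N_\ell:=I-V\Lambda_1$.

We claim that $N_r=\int_0^1U_r$ is invertible. Suppose that $yN_r=0$ for a row vector $y\ne0$. For small $\varepsilon$, consider the geodesic of $(p+1)\times m$ matrices with initial point $\left[\begin{smallmatrix}M_0\\0\end{smallmatrix}\right]$ and initial velocity $\left[\begin{smallmatrix}V\\ \varepsilon y\end{smallmatrix}\right]$. Changing the sign of the last row preserves \eqref{eq:geo}, so the first $p$ rows of the endpoint are even in $\varepsilon$. By the identity $M'=VU_r$ for the larger matrices, the last row is $\varepsilon yN_r+O(\varepsilon^2)=O(\varepsilon^2)$. The endpoint map for size $(p+1)\times m$ thus has a critical point, which we have excluded. This proves the claim.

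Since $\det N_\ell=\det N_r$, we have $V=(M_1-M_0)N_r^{-1}=N_\ell^{-1}(M_1-M_0)$. By \eqref{eq:MV},
\[
M_t-M_0-t(M_1-M_0)=V(t\Lambda_1-\Lambda_t)V .
\]
So \eqref{eq:divisible} holds with $\Psi_t:=N_r^{-1}(t\Lambda_1-\Lambda_t)N_\ell^{-1}$. Every step of this construction is holomorphic in the endpoints and commutes with conjugation.

If $p\le m$, apply the result to the padded matrices. By \eqref{eq:divisible}, the appended rows remain zero along the geodesic. Deleting them, together with the corresponding columns of $\Psi_t$, completes the proof.
\end{proof}

\begin{remark}
For $m=p=1$, the domain $\Omega$ is the plane slit along $(-\infty,-1]$ and $[1,\infty)$, and $M_t=\tanh\big((1-t)\artanh M_0+t\artanh M_1\big)$. This recovers the conformal picture of \cite{KT}. For the two matrices of the introduction, the geodesic is $M_t=\ri\diag\big(\tan((1-t)\vartheta),\tan(t\vartheta)\big)$ with $\vartheta=\arctan4$. Along it, $\theta_1+\theta_2=\vartheta<\pi/2$.
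\end{remark}

\section{Global Convergence Analysis}\label{sec:global}
In \eqref{eq:divisible}, the nonlinear term has the factor $M_1-M_0$ on both sides. This is what makes geodesics compatible with feedback, without any assumption on the ranks or the zeros of $T_2$ and $T_3$. Let
\[
\cQ_\gamma:=\{Q\in\cA:\ r(Q)>\gamma\}.
\]
By Lemma~\ref{lem:feasible}, this set is open in $\cA$.

\begin{theorem}[Hidden Convexity of the Design Problem]\label{thm:design}
Suppose that the plant \eqref{eq:plant} is stabilizable and detectable, and let $0<\gamma<r_*$.
\begin{enumerate}
\item[\bf(i)] Any $Q_0,Q_1\in\cQ_\gamma$ are joined by a smooth curve $Q_t$ in $\cQ_\gamma$ such that $t\mapsto\gamma T_{Q_t}(s)$ is a geodesic for every $s$ in the closed right half-plane, including $\infty$. The function $t\mapsto\cF(\gamma,Q_t)$ is convex.
\item[\bf(ii)] The set $\cQ_\gamma$ is contractible. Any two of its rational elements are joined by a polygonal path in $\cQ_\gamma\cap\RH$.
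\item[\bf(iii)] If the directional derivatives of $\cF(\gamma,\cdot)$ at $Q_0\in\cQ_\gamma$ are nonnegative in all directions of $\RH$, then $Q_0$ is a global minimizer of $\cF(\gamma,\cdot)$. In particular, every local minimizer in $\cQ_\gamma$, or in $\cQ_\gamma\cap\RH$, is global.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $E:=Q_1-Q_0$, and define
\begin{equation}\label{eq:Qt}
Q_t:=Q_0+tE+\gamma\,E\,T_3\,\Psi_t(\gamma T_{Q_0},\gamma T_{Q_1})\,T_2\,E.
\end{equation}
By Lemma~\ref{lem:feasible}, both arguments of $\Psi_t$ take their values in a compact subset of $\Omega$. Hence $Q_t\in\cA$, and $Q_t$ is smooth in $t$. Since $\gamma T_{Q_1}-\gamma T_{Q_0}=\gamma T_2ET_3$, comparison with \eqref{eq:divisible} shows that $\gamma T_{Q_t}(s)$ is the geodesic from $\gamma T_{Q_0}(s)$ to $\gamma T_{Q_1}(s)$. So $\cF(\gamma,Q_t)$ is a maximum of convex functions of $t$. It is therefore convex and finite.

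(ii) Fix $Q_1$. The map $(t,Q_0)\mapsto Q_t$ is continuous, because $\Psi$ is uniformly continuous on compact sets. It contracts $\cQ_\gamma$ to $Q_1$. If $Q_0$ and $Q_1$ are rational, the compact curve $Q_t$ has positive distance from the complement of $\cQ_\gamma$. Subdivide it finely, and replace the interior subdivision points by nearby elements of $\RH$.

(iii) For any $Q_1\in\cQ_\gamma$, let $\dot Q\in\cA$ be the derivative of \eqref{eq:Qt} at $t=0$, and let $V:=\gamma T_2\dot QT_3$. Convexity gives
\begin{equation}\label{eq:first}
\Phi(\gamma T_{Q_0})+D\Phi(\gamma T_{Q_0})[V]\le\Phi(\gamma T_{Q_1})\qquad\text{on }\ri\overline\R .
\end{equation}
Taylor's theorem, applied uniformly in $\omega$, then yields for $t\downarrow0$
\[
\cF(\gamma,Q_0+t\dot Q)\le(1-t)\cF(\gamma,Q_0)+t\cF(\gamma,Q_1)+O(t^2).
\]
If $\cF(\gamma,Q_1)<\cF(\gamma,Q_0)$, the derivative in the direction $\dot Q$ is negative. Since $\cF(\gamma,\cdot)$ is Lipschitz near $Q_0$, the same holds for every rational direction close enough to $\dot Q$.
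\end{proof}

Inequality \eqref{eq:first} also controls the progress of Algorithm~\ref{alg}, because the size of $V$ is bounded independently of the plant.

\begin{theorem}[Global Convergence]\label{thm:conv}
Suppose that the plant \eqref{eq:plant} is stabilizable and detectable. For $c>\Phi(0)$ and $L\ge L_0(m,p,c)$ there is a constant $N=N(m,p,c,L)$, independent of the plant and of $n$, for which the following statements hold, unless Algorithm~\ref{alg} stops with an infinite radius.
\begin{enumerate}
\item[\bf(i)] Let $\bar\gamma\ge\gamma_0$ and $\varepsilon\in(0,1]$. Suppose that some $\bar Q\in\RH$ satisfies
\begin{equation}\label{eq:compare}
\cF(\gamma,\bar Q)\le c-\varepsilon\qquad\text{for all }\gamma\in(0,\bar\gamma].
\end{equation}
Then $r(Q_k)>\gamma_k>\bar\gamma$ for every $k>1+N\varepsilon^{-2}\log(\bar\gamma/\gamma_0)$.
\item[\bf(ii)] For every $\bar\gamma\in(0,r_*)$, some $\bar Q\in\RH$ satisfies \eqref{eq:compare} with $\varepsilon=1$ for all sufficiently large $c$.
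\item[\bf(iii)] Run the algorithm in stages of $\lceil N\rceil+1$ iterations with $L=L_0(m,p,c)$. After each stage, increase $c$ by one and continue from the last iterate. Then the radii of the iterates converge to $r_*$, for every initial $Q_0\in\RH$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Enlarge $C_c$, if necessary, so that $2LC_c^2\ge1$. Suppose that $\gamma_k\le\bar\gamma$. Apply \eqref{eq:first} at the level $\gamma_k$ to the pair $Q_{k-1},\bar Q$. Both scaled closed loops have their boundary values in $\Omega_c$, so $\|V(\ri\omega)\|_F\le C_c$ by Theorem~\ref{thm:main}(i). Hence, for $t\in[0,1]$,
\[
\ell_k(t\dot Q)\le(1-t)c+t(c-\varepsilon)+LC_c^2t^2 .
\]
Take $t=\varepsilon/(2LC_c^2)$. Since $\ell_k$ is continuous on $\cA$ and $\RH$ is dense, we obtain $\inf_{\RH}\ell_k\le c-\varepsilon^2/(4LC_c^2)$. Line~\ref{line:convex} and \eqref{eq:invariant} now give
\[
\cF(\gamma_k,Q_k)\le c-\frac{\varepsilon^2}{8LC_c^2}.
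\]

Let $b_c:=1+\max_{M\in\Omega_c}|D\Phi(M)[M]|$. For $\gamma\in[\gamma_k,\gamma_{k+1}]$, all values $\gamma T_{Q_k}(\ri\omega)$ lie in $\Omega_c$. On this interval, $\cF(\gamma,Q_k)$ is therefore Lipschitz in $\log\gamma$ with constant $b_c$. It equals $c$ at $\gamma_{k+1}$, so
\begin{equation}\label{eq:progress}
\log\frac{\gamma_{k+1}}{\gamma_k}\ge\frac{\varepsilon^2}{N},\qquad N:=8LC_c^2b_c .
\end{equation}
The levels are nondecreasing. Thus $\gamma_k\le\bar\gamma$ implies $(k-1)\varepsilon^2/N\le\log(\bar\gamma/\gamma_0)$. Together with \eqref{eq:invariant}, this proves (i).

(ii) Choose $\bar Q\in\RH$ with $r(\bar Q)>\bar\gamma$. The matrices $\gamma T_{\bar Q}(\ri\omega)$ with $0\le\gamma\le\bar\gamma$ and $\omega\in\overline\R$ form a compact subset of $\Omega$, on which $\Phi$ is bounded.

(iii) Fix $\bar\gamma\in(0,r_*)$. By (ii) and \eqref{eq:progress}, every sufficiently late stage either ends at a level above $\bar\gamma$ or multiplies the level by at least $e$. So the levels eventually exceed $\bar\gamma$. Every iterate satisfies $\gamma_k<r(Q_k)\le r_*$, and the assertion follows.
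\end{proof}

\section{Conclusion}
We have shown that, at each level, the maximization of the structured real stability radius by dynamic feedback is a geodesically convex feasibility problem, whatever the size of the real perturbation block. The proof rests on two properties of the unit ball of $\mu$: it carries a barrier that is strongly convex along the solutions of \eqref{eq:geo}, and these solutions respect the Youla parameterization. As a result, local convex steps suffice to approach the globally optimal radius.

Several questions remain open. Our constants come from compactness, and we give no bound on the order of the controllers. Theorem~\ref{thm:conv} thus counts convex subproblems and does not assert polynomial running time. The absence of nonglobal local optima is proved for the barrier problem; for the discontinuous function $r$ itself, we have proved that its strict superlevel sets are connected. We have not tested the algorithm numerically. Since the iteration bound does not involve $n$, a natural next step is to solve the subproblems by subspace projections such as those of \cite{Aliyev,ABMV}.

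\end{document}
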